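# Tracking Limits of Bounded-Gain Recurrent Neural Networks for Dynamic Quadratic Programming

Claude

*Autonomous unpublished manuscript*

***Abstract*—The accuracy with which a recurrent neural network with a small time constant $\epsilon$ can follow the solution of a time-varying quadratic program is studied. The programs are uniformly strongly convex, have bounded Lipschitz coefficients, and satisfy a uniform Slater-type condition. A lower bound of order $\epsilon^{1/3}$ on the worst-case error over all dimensions is proved for every network of bounded Lipschitz gain and depth that uses the inequality constraint matrix only through multiplications. The number of neurons is unrestricted, and no stability is assumed. A rescaled primal-dual network started from rest attains this bound. The simplified dual neural network of Liu and Wang, started from rest, has worst-case error of exact order $\epsilon^{1/4}$. No network with its output equation, bounded gains, and a well-conditioned Lyapunov function improves this order. Finally, when the eigenvalues of its dual Hessian range over $[\lambda^2,\mu^2]$, the simplified network is stable in all dimensions under arbitrarily fast variation if and only if $\mu-\lambda\le2$.**

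***Index Terms*—Dual neural network, lower bounds, quadratic programming, recurrent neural networks, tracking error.**

## I. Introduction

Since the work of Tank and Hopfield [2], real-time operation has been a main reason for solving optimization problems with recurrent neural networks. In robot control and signal processing, the data keep changing while the circuit runs. The relevant measure of performance is then the distance between the current output and the current optimum.

Many networks have been proposed for quadratic programming, including penalty networks [3], Lagrange networks [4], and dual networks [5]. Liu and Wang [1] eliminated all neurons except one per inequality constraint and proved global convergence for constant data. They argued that this simplified dual neural network also solves dynamic problems, because its time constant $\epsilon$ is far below the time scale of the data. This paper determines how much accuracy the separation of time scales provides, and how much another design can add.

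Earlier results fall into two groups. The first concerns tracking. Contracting dynamics have error $O(\epsilon)$, which a feedforward term can remove [6], but for dual and primal-dual dynamics contraction is obtained under a full-row-rank assumption. Related bounds assume linearly independent active constraints [7] or a Lipschitz path of solutions and multipliers [8]. The formulation in [1] assumes none of this, and its multipliers may jump. Matching upper and lower tracking bounds are known for unconstrained strongly convex problems in discrete time [9].

The second group concerns static problems. With a strongly convex objective and linear constraints, the optimal distance to the solution after $N$ matrix-vector products is of order $1/N$ [10], [11]. Such lower bounds count queries, whereas an analog network makes a continuum of queries and can explore the constraint matrix long before the data move. The continuous-time lower bounds of [12] concern asymptotic rates and are obtained by linearization.

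The main result here is that the optimal tracking exponent is $1/3$ for the problems and the bounded-gain networks specified in Section II. The exponent of the simplified dual network is $1/4$. Among bounded-gain networks with a Lyapunov function of the kind used in [1], this loss is forced by the output equation that eliminates the primal neurons.

Section II describes the models. Section III proves the upper bounds, and Section IV the lower bounds. Section V gives the exact stability range of the simplified network under fast variation. Section VI concludes.

## II. Model Description

As in [1], consider for $t\ge0$

$$\begin{aligned}&\text{minimize}\quad \tfrac12x^TW(t)x+c(t)^Tx\\&\text{subject to}\quad A(t)x=b(t),\qquad l(t)\le E(t)x\le h(t)\end{aligned}\tag{1}$$

with $W$ symmetric, $A\in\mathbb R^{m\times n}$, and $E\in\mathbb R^{p\times n}$. The equalities may be absent, and fixed entries of $l,h$ may be infinite. Let $x^*(t)$ be the solution and $g$ the projection onto the box $\Omega(t)=[l(t),h(t)]$. Norms are Euclidean or spectral unless stated otherwise.

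For $K\ge2$, let $\mathcal P(K)$ consist of the problems, of any dimensions, that satisfy the following at all times.

- **A1)** $K^{-1}I\preceq W\preceq KI$, $AA^T\succeq K^{-2}I$, and $\|A\|,\|E\|,\|b\|,\|c\|\le K$.
- **A2)** $W,A,E,b,c$ and the vectors of finite entries of $l$ and $h$ are $K$-Lipschitz in $t$.
- **A3)** For each $r$ with $\|r\|\le1/K$, some $x$ with $\|x\|\le K$ satisfies $Ax=b$ and $Ex+r\in\Omega$.

Condition A3 is a quantitative form of Robinson's regularity condition [13]. It holds if a feasible point of norm at most $K$ satisfies all inequalities with margin $1/K$. Active constraints may be linearly dependent.

The simplified dual neural network [1] has state and output equations

$$\epsilon\dot u=-Ex+g(Ex-u),\qquad x=ME^Tu+s\tag{2}$$

where

$$M=W^{-1}-W^{-1}A^T(AW^{-1}A^T)^{-1}AW^{-1},\qquad s=W^{-1}A^T(AW^{-1}A^T)^{-1}b-Mc.$$

Write $H=EME^T$. Note that $AM=0$ and that $MWv=v$ whenever $Av=0$. Hence $MWM=M$.

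For the second network, append the rows of $A$ to $E$, with both bounds equal to $b$. The *rescaled primal-dual network* has output $x$ and state equations

$$\begin{aligned}\epsilon\dot y&=F:=-Ex+g(Ex-y)\\ \epsilon\dot x&=-\alpha(Wx+c)+E^T(y+F),\qquad\alpha=\epsilon^{1/3}.\end{aligned}\tag{3}$$

This is the proximal augmented Lagrangian flow of [14], applied after the objective is multiplied by $\alpha$. Only the choice of $\alpha$ and the tracking analysis are new.

A comparison of networks must limit their gains, since otherwise $\epsilon$ could be scaled away.

*Definition 1:* A *network of gain $G\ge1$ and depth $L$* has a state $z$ of any finite dimension, with $\|z(0)\|\le G$, and equations

$$q_k=\varphi_k(t,z,\beta,\mathcal Eq_1,\ldots,\mathcal Eq_{k-1}),\quad k=1,\ldots,L+1,\qquad(\epsilon\dot z,x)=q_{L+1}.$$

Here $\mathcal E=\begin{bmatrix}0&E^T\\E&0\end{bmatrix}$, and $\beta(t)$ lists the finite entries of $l,h$ and their time derivatives. For $k\le L$, the signal $q_k$ is a matrix with $n+p$ rows and any number of columns, measured in the Frobenius norm. Each $\varphi_k$ is measurable in $t$, is $G$-Lipschitz in each other argument, and satisfies $\|\varphi_k(t,0,\ldots,0)\|\le G$. A network is specified for all problem dimensions. Its design may depend on these dimensions, on $\epsilon$, on the positions of the infinite bounds, and on the entire functions $W,A,b,c$, but on no other data.

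Both (2) and (3), started from zero, have depth 2 and a gain depending only on $K$. The definition also allows time-varying gains, unstable dynamics, arbitrarily many parallel multiplications by $E$, and feedforward of $\dot l,\dot h$.

Table I summarizes the results for the supremum of $\|x(t)-x^*(t)\|$ over $\mathcal P(K)$ and $t\ge1$, as $\epsilon\to0$.

**TABLE I. Worst-Case Tracking Errors**

| Network | Neurons | Error | Theorems |
|---|---|---|---|
| Simplified dual (2), from rest | $p$ | $\Theta(\epsilon^{1/4})$ | 1, 4 |
| Lyapunov network with dual output, fixed $G$ | any | $\Omega(\epsilon^{1/4})$ | 4 |
| Rescaled primal-dual (3), from rest | $n+m+p$ | $\Theta(\epsilon^{1/3})$ | 2, 3 |
| Any network of Definition 1, fixed $G,L$ | any | $\Omega(\epsilon^{1/3})$ | 3 |

## III. Tracking Analysis

In this section the problem lies in $\mathcal P(K)$. The letter $C$ denotes positive constants depending only on $K$, and "small" means below a threshold depending only on $K$. By A1 and A2, $M$ and $s$ are bounded by $C$ and are $C$-Lipschitz.

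Define

$$\sigma_t(u)=\sup_{v\in\Omega(t)}(-u^Tv),\qquad\Phi_t(u)=\tfrac12u^THu+u^TEs+\sigma_t(u).$$

The function $\sigma_t$ is finite exactly on a closed convex cone $\mathcal U$ that does not depend on $t$. On $\mathcal U$ it is piecewise linear, and $|\sigma_t(u)-\sigma_{t'}(u)|\le2K\|u\||t-t'|$.

By the Karush–Kuhn–Tucker (KKT) conditions, $\Phi_t$ has minimizers $u^*$. Each satisfies $x^*=ME^Tu^*+s$ and $\sigma_t(u^*)=-u^{*T}Ex^*$. Put $\gamma_t(u)=\sigma_t(u)+u^TEx^*$, which is nonnegative because $Ex^*\in\Omega$. Expansion about $u^*$, with $MWM=M$, gives

$$\Gamma_t(u):=\Phi_t(u)-\min\Phi_t=\tfrac12(x-x^*)^TW(x-x^*)+\gamma_t(u)\tag{4}$$

where $x=ME^Tu+s$. Three lemmas prepare the upper bounds.

*Lemma 1:* For $u\in\mathcal U$,

$$\|u\|\le K\gamma_t(u)+C\|ME^Tu\|.\tag{5}$$

Moreover, $\|x^*\|,\|u^*\|\le C$ and $\|u\|\le C(1+\Gamma_t(u))$.

*Proof:* A3 gives a feasible point of norm at most $K$, so $\|x^*\|\le C$ by A1. For $u\ne0$, let $x_r$ be given by A3 with $r=-u/(K\|u\|)$. Then $\sigma_t(u)\ge-u^TEx_r+\|u\|/K$. Since $A(x_r-x^*)=0$,

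$$\|u\|/K\le\gamma_t(u)+u^TE(x_r-x^*)=\gamma_t(u)+(ME^Tu)^TW(x_r-x^*).$$

This proves (5). The remaining bounds follow from (4), (5), and $ME^Tu=x-s$. □

*Lemma 2:* For $u\in\mathcal U$ and $|t-t'|\le1$,

$$|\Gamma_t(u)-\Gamma_{t'}(u)|\le C(1+\|u\|)^2|t-t'|,\qquad\|x^*(t)-x^*(t')\|\le C|t-t'|^{1/2}.$$

*Proof:* The first bound holds for $\Phi_t(u)$ by A1 and A2. The minimizers are bounded, so $\min\Phi_t$ is $C$-Lipschitz, and the bound holds for $\Gamma_t$. Now take $u=u^*(t')$. By (4), the point $M(t)E(t)^Tu+s(t)$ is within $C|t-t'|^{1/2}$ of $x^*(t)$. It is also within $C|t-t'|$ of $x^*(t')$. □

*Lemma 3:* For any $x,y$, let $F=-Ex+g(Ex-y)$ and $\hat y=y+F$. Then $\hat y\in\mathcal U$, and for all $w\in\mathcal U$,

$$(y-w)^TF\le\sigma_t(w)-\sigma_t(\hat y)+(Ex)^T(w-\hat y)-\|F\|^2.$$

*Proof:* The point $v=Ex+F$ is the projection of $Ex-y$ onto $\Omega$, so $-\hat y=(Ex-y)-v$ is normal to $\Omega$ at $v$. Thus $\sigma_t(\hat y)=-\hat y^Tv$, while $\sigma_t(w)\ge-w^Tv$. Subtraction gives $\sigma_t(w)-\sigma_t(\hat y)\ge(\hat y-w)^T(Ex+F)$, which is the claim. □

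*Theorem 1:* For small $\epsilon$ and every problem in $\mathcal P(K)$, network (2) with $u(0)=0$ satisfies

$$\|x(t)-x^*(t)\|\le C\epsilon^{1/4},\qquad t\ge\sqrt\epsilon.$$

*Proof:* We use a time-varying form of Antipin's energy function [15]. Let $F=\epsilon\dot u$ and $\hat u=u+F$. Since $\hat u\in\mathcal U$ and $\epsilon\dot u=\hat u-u$, the state stays in $\mathcal U$. The function $\Gamma(t)=\Gamma_t(u(t))$ is locally Lipschitz. Convexity of $\sigma_t$ and Lemma 2 give, almost everywhere,

$$\epsilon\dot\Gamma\le(Ex)^TF+\sigma_t(\hat u)-\sigma_t(u)+C\epsilon(1+\|u\|)^2.$$

Add Lemma 3 with $y=u$, and recall that $Ex$ is the gradient of the convex quadratic part of $\Phi_t$. For all $w\in\mathcal U$,

$$\epsilon\dot\Gamma+\epsilon(u-w)^T\dot u\le\Gamma_t(w)-\Gamma(t)+C\epsilon(1+\|u\|)^2.\tag{6}$$

By (4), $\Gamma(0)\le C_0$ for a constant $C_0$ depending only on $K$. Let $[0,t_1)$ be the maximal interval on which $\Gamma<C_0+1$. There $\|u\|\le C$ by Lemma 1, and (6) with $w=u(t)$ gives $\dot\Gamma\le C$.

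Put $\tau=\sqrt\epsilon$. For $t<\min(\tau,t_1)$ we have $\Gamma(t)\le C_0+C\tau$. For $\tau\le t<t_1$, integrate (6) over $[t-\tau,t]$ with the fixed vector $w=u^*(t)$. On this interval $\Gamma_{t'}(w)\le C\tau$ by Lemma 2, so $\int_{t-\tau}^t\Gamma\le C(\epsilon+\tau^2)$. Since $\dot\Gamma\le C$,

$$\Gamma(t)\le\frac1\tau\int_{t-\tau}^t\Gamma+C\tau\le C\sqrt\epsilon.$$

For small $\epsilon$ both bounds are below $C_0+1/2$. Hence $t_1=\infty$, and (4) completes the proof. □

*Theorem 2:* For small $\epsilon$ and every problem in $\mathcal P(K)$, network (3) started from zero satisfies

$$\|x(t)-x^*(t)\|\le C\left(\epsilon^{1/3}+e^{-t/(C\epsilon^{2/3})}\right),\qquad t\ge0.$$

For constant data, $x(t)\to x^*$ from every initial state.

*Proof:* Appending the equalities preserves A1–A3 with a larger constant. Indeed, given small perturbations $r_1,r_2$ of the two groups of rows, put $x_1=-A^T(AA^T)^{-1}r_1$ and add $x_1$ to the point given by A3 for $r=r_2+Ex_1$. We may therefore assume $m=0$.

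Put $\tau=\alpha^2$, so that $\epsilon=\alpha\tau$. Consider a window $[t_0,t_0+\tau]$, and mark values at $t_0$ by the subscript 0. Define

$$\tilde x=x-x_0^*,\quad\tilde y=y-\alpha u_0^*,\quad\rho^2=\|\tilde x\|^2+\|\tilde y\|^2,\quad\hat y=y+F,\quad\gamma=\gamma_{t_0}(\hat y).$$

Lemma 3 with $w=\alpha u_0^*$ gives

$$\begin{aligned}\frac\epsilon2\frac{d\rho^2}{dt}\le{}&-\alpha\tilde x^T(Wx+c-E^Tu_0^*)+\alpha\left[\sigma_t(u_0^*)+u_0^{*T}Ex_0^*\right]\\&-\left[\sigma_t(\hat y)+\hat y^TEx_0^*\right]-\|F\|^2.\end{aligned}$$

By the KKT conditions at $t_0$, the vector in parentheses is within $C\tau$ of $W\tilde x$, and the first bracket is at most $C\tau$. The second bracket is at least $\gamma-C\tau\|\hat y\|$, where $\|\hat y\|\le\rho+C\alpha+\|F\|$. Hence

$$\frac\epsilon2\frac{d\rho^2}{dt}\le-\frac\alpha K\|\tilde x\|^2-\gamma-\frac12\|F\|^2+C\alpha^2(\rho+\alpha).\tag{7}$$

For constant data, (7) holds for all time without its last term. Then $\rho$ is bounded and $\tilde x$ is square integrable with bounded derivative, so $\tilde x\to0$.

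For varying data we also need decay of $\tilde y$. From (3),

$$\|\epsilon\dot x-E_0^T\tilde y\|\le C\left(\|\tilde x\|+\|F\|+\alpha^2(\rho+\alpha)\right).$$

Thus $P=\tilde x^TE_0^T\tilde y$ satisfies

$$\epsilon\dot P\ge\tfrac12\|E_0^T\tilde y\|^2-C\left(\|\tilde x\|^2+\|F\|^2+\alpha^4(\rho+\alpha)^2\right).\tag{8}$$

Let $V=\rho^2/2-\kappa\alpha P$ with a small constant $\kappa>0$, so that $\rho^2/4\le V\le\rho^2$. Put $S^2=\|\tilde x\|^2+\|F\|^2+\|E_0^T\tilde y\|^2$. As long as $\alpha\rho\le1$, (7) and (8) give

$$\epsilon\dot V\le-\alpha S^2/C-\gamma+C\alpha^2(\rho+\alpha).\tag{9}$$

Applying (5) to $\hat y$ at time $t_0$ yields $\rho\le C(\gamma+S+\alpha)$. Multiplication by $\alpha\rho\le1$ and Young's inequality give $\alpha\rho^2\le C(\gamma+\alpha S^2+\alpha^3)$. Insert this in (9) and absorb the term $C\alpha^2\rho$ by Young's inequality. For a constant $C_1$ depending only on $K$,

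$$\tau\dot V\le-V/C_1+C_1\alpha^2.$$

Consequently

$$V(t)\le e^{-(t-t_0)/(C_1\tau)}V(t_0)+C_1\alpha^2.\tag{10}$$

If $V(t_0)\le1/(8\alpha^2)$ and $\alpha$ is small, (10) keeps $\alpha\rho<1$ and so holds on the whole window.

Let $a_k$ be the initial value of $\sqrt V$ on the window with $t_0=k\tau$. Between windows, the reference point $(x_0^*,\alpha u_0^*)$ moves by at most $C\alpha$, by Lemmas 1 and 2. Also $\sqrt V=(1+O(\alpha))\rho/\sqrt2$. Therefore

$$a_{k+1}\le(1+C\alpha)e^{-1/(2C_1)}a_k+C\alpha\le\theta a_k+C\alpha$$

for small $\alpha$, with $\theta<1$ depending only on $K$. Since $a_0\le C$, induction gives $a_k\le C(\theta^k+\alpha)$ and maintains $a_k^2\le1/(8\alpha^2)$. On each window $\|x(t)-x^*(t)\|\le\rho+C\alpha$, and the theorem follows from (10). □

## IV. Lower Bounds

### A. Test Problems

Let $x=(\xi,\zeta)\in\mathbb R^\nu\times\mathbb R^\nu$, and let $e$ be the all-ones vector. For a constant $\nu\times\nu$ matrix $B$, consider

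$$\begin{aligned}&\text{minimize}\quad\tfrac12\|\xi\|^2+\tfrac12\|\zeta\|^2+e^T\zeta/\sqrt\nu\\&\text{subject to}\quad B\xi-\zeta\le d(t),\qquad-B\xi-\zeta\le-d(t).\end{aligned}\tag{11}$$

Only $h=(d,-d)$ varies with time.

*Lemma 4:* Suppose $\|B\|\le1$, $\|d\|\le1$, and $d$ is 1-Lipschitz. Then (11) lies in $\mathcal P(2)$, and $\xi^*$ lies in the range of $B^T$. If $d=BB^Tw$ with $\|w\|_\infty\le1/\sqrt\nu$, then $x^*=(B^Tw,0)$.

*Proof:* Here $E^TE=\operatorname{diag}(2B^TB,2I)$, and A1 and A2 follow. For A3, take $\xi=0$ and $\zeta_i=|d_i|+\max(|r_i|,|r_{\nu+i}|)$. Projecting $\xi$ onto the range of $B^T$ preserves feasibility and does not increase the cost. Finally, $(B^Tw,0)$ makes all constraints active and satisfies the KKT conditions with the nonnegative multipliers $(e/\sqrt\nu-w)/2$ and $(e/\sqrt\nu+w)/2$. □

### B. General Networks

The construction hides a chain, of the kind used in oracle lower bounds [10], [16], in directions that the network barely excites. The comparison of neighboring runs borrows from the hybrid argument of [17], and the exponential weights from propagation estimates of Lieb–Robinson type [18].

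*Theorem 3:* Let $0<\epsilon\le10^{-5}$, $T\ge0$, and $\Lambda=G(1+6G)^L$. For every network of Definition 1 with gain $G$ and depth $L$, there is a problem (11) in $\mathcal P(2)$, of dimension depending on $\epsilon,T,G,L$, such that

$$\sup_{t\ge T}\|x(t)-x^*(t)\|\ge\frac1{84}\left(\frac\epsilon\Lambda\right)^{1/3}.$$

*Proof:* Put $N=\lceil(\Lambda/\epsilon)^{1/3}\rceil\ge47$ and $\tau=1/(21N^2)$. Let $D$ be a large power of two and $\nu=3ND$. Split the $\nu$ coordinates into $3N$ blocks of size $D$. A Hadamard matrix supplies $D$ orthonormal *candidates* supported on each block, with nonzero entries $\pm D^{-1/2}$.

We shall choose one candidate $v_i$ from each block $i$. With $v_0=0$, define

$$B_j=\frac12\sum_{i=1}^jv_i(v_i-v_{i-1})^T,\qquad d(t)=\frac{\min\{\max(t-T,0),\tau\}}{\sqrt N}\sum_{i=1}^Nv_i.$$

*Run 0* is the response of the network to $B=0$ and $d\equiv0$. For $1\le j\le2N+1$, *run $j$* is its response to $B_{N+j-1}$ and $d(t)$. This run depends only on $v_1,\ldots,v_{N+j-1}$. Since $\|B_j\|\le1$, Lemma 4 applies to every run. All runs share the maps $\varphi_k$ and the initial state.

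*Step 1: Choice of the vectors.* In every run, $\|\mathcal E\|\le2$ and $\|\beta\|\le2$. Induction on $k$ gives $\|q_k\|\le\Lambda(3+\|z\|)$. By Gronwall's inequality, $\sum_{k\le L}\|q_k\|^2\le R$ on $[0,T+1]$, where $R$ is independent of $D$ and of the chosen vectors.

For a candidate $v$, let $\Pi_v=I_4\otimes vv^T$ act on $\mathbb R^{n+p}=(\mathbb R^\nu)^4$. These projections are mutually orthogonal. Hence, given a run and a block, some candidate of that block satisfies

$$\int_0^{T+1}\sum_{k\le L}\|\Pi_vq_k\|^2\,dt\le(T+1)R/D.$$

Call it *quiet* for that run. Choose $v_1,\ldots,v_N$ quiet for run 0. Then, successively for $j=1,\ldots,2N$, choose $v_{N+j}$ quiet for run $j$.

Let $\ell_k(t)=\sum_{i=1}^{3N}\|\Pi_{v_i}q_k(t)\|$, each term being evaluated in the run for which $v_i$ was chosen. Put $\ell=\sum_{k\le L}\ell_k$. By the Cauchy–Schwarz inequality,

$$\int_0^{T+1}\ell\,dt\to0\qquad\text{as }D\to\infty.\tag{12}$$

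*Step 2: Comparison of the runs.* Denote runs by superscripts. Put

$$Z_j=\|z^{(j)}-z^{(j-1)}\|,\qquad Q_{j,k}=\|q_k^{(j)}-q_k^{(j-1)}\|,\qquad Q_{0,k}=0.$$

The matrix $\Delta_j=\mathcal E^{(j)}-\mathcal E^{(j-1)}$ has norm at most 2. Also

$$\Delta_1=\Delta_1\sum_{i=1}^N\Pi_{v_i},\qquad\Delta_j=\Delta_j\left(\Pi_{v_{N+j-1}}+\Pi_{v_{N+j-2}}\right)\quad(j\ge2).$$

For $j\ge2$, the vector $v_{N+j-1}$ was chosen for run $j-1$. The vector $v_{N+j-2}$ was chosen for run $j-2$, whose $k$th signal is at distance $Q_{j-1,k}$ from that of run $j-1$. Thus $\|\Delta_jq_k^{(j-1)}\|\le2\ell_k+2Q_{j-1,k}$ for all $j\ge1$ and $k\le L$, and

$$\|\mathcal E^{(j)}q_k^{(j)}-\mathcal E^{(j-1)}q_k^{(j-1)}\|\le2(Q_{j,k}+Q_{j-1,k}+\ell_k).$$

The input $\beta$ changes only between runs 0 and 1, by at most $2\chi(t)$, where $\chi$ is the indicator of $t\ge T$. The Lipschitz property of $\varphi_k$ now gives, for $k\le L+1$,

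$$Q_{j,k}\le G\Big(Z_j+2\chi\,\mathbf 1_{j=1}+2\ell+2\sum_{k'<k}(Q_{j,k'}+Q_{j-1,k'})\Big).$$

Multiply by $2^j$ and sum over $1\le j\le2N+1$. With $Z=\sum_j2^jZ_j$ and $Q_k=\sum_j2^jQ_{j,k}$,

$$Q_k\le G\Big(Z+4\chi+2^{2N+3}\ell+6\sum_{k'<k}Q_{k'}\Big).$$

Induction on $k$ yields $Q_{L+1}\le\Lambda(Z+4\chi+2^{2N+3}\ell)$.

Let $Y(t)=\epsilon^{-1}\int_0^tQ_{L+1}$. Since $\epsilon\dot z$ is a part of $q_{L+1}$, we have $Z\le Y$. Hence

$$\epsilon\dot Y\le\Lambda(Y+4\chi+2^{2N+3}\ell),\qquad Y(0)=0.$$

By Gronwall's inequality and (12), $Y(T+2\tau)\le4(e^{2\Lambda\tau/\epsilon}-1)+o(1)$ as $D\to\infty$. Since $\Lambda/\epsilon\le N^3$, we can fix $D$ so that $Y(T+2\tau)\le4e^{2N/21}$.

The output is also a part of $q_{L+1}$, so

$$\|x^{(2N+1)}-x^{(N+1)}\|\le\sum_{j=N+2}^{2N+1}Q_{j,L+1}\le2^{-N-2}Q_{L+1}.$$

Averaging over $[T+\tau,T+2\tau]$, we find a time in this interval at which

$$\|x^{(2N+1)}-x^{(N+1)}\|\le\frac\epsilon\tau2^{-N}e^{2N/21}\le21N^2(0.6)^N\le\frac1{21N}.\tag{13}$$

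*Step 3: Comparison of the solutions.* Let $t\ge T+\tau$. Define $\xi=\sum_i\xi_iv_i$ and $w=\sum_iw_iv_i$ by the coefficients

$$\xi_i=\frac{2\tau\min(i,N)}{\sqrt N},\qquad w_i=2\sum_{i'=i}^{3N}\xi_{i'},\qquad1\le i\le3N.$$

Then $B_{3N}\xi=d$ and $B_{3N}^Tw=\xi$. The $v_i$ have disjoint supports, so

$$\|w\|_\infty\le\frac{12\tau N^{3/2}}{\sqrt D}=\frac4{7\sqrt{ND}}<\frac1{\sqrt\nu}.$$

By Lemma 4, $(\xi,0)$ is the solution in run $2N+1$. In run $N+1$, the optimal $\xi^*$ lies in the span of $v_1,\ldots,v_{2N}$. The two solutions are therefore at distance at least

$$\Big(\sum_{i>2N}\xi_i^2\Big)^{1/2}=2\tau N=\frac2{21N}.$$

By (13), one of the two runs has error at least $1/(42N)$. Finally, $N\le2(\Lambda/\epsilon)^{1/3}$. □

Theorems 2 and 3 show that $\Theta(\epsilon^{1/3})$ is the best worst-case error on $\mathcal P(K)$ within Definition 1, for every fixed $L\ge2$ and every fixed $G$ large enough to include (3).

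### C. Networks With a Lyapunov Function

The dimension in Theorem 3 is exponential in $(T+1)/\epsilon$. For networks with a stability certificate like that of [1], two variables suffice, and the design may depend on $E$ arbitrarily.

Take $\nu=1$ and $B\in(0,1]$ in (11). A *Lyapunov network with constant $G\ge1$* assigns to each $B$ and $\epsilon$ an initial state and an equation $\epsilon\dot z=f(z,d)$, where $f$ is Lipschitz in $z$ and $G$-Lipschitz in $d$. For $d\equiv0$, its state must converge to a point $z^*$ that admits a $C^1$ function $V$ with $V(z^*)=0$ and

$$\|z-z^*\|^2\le V(z),\qquad\|\nabla V(z)\|\le2G\|z-z^*\|,\qquad\nabla V(z)^Tf(z,0)\le0.\tag{14}$$

*Theorem 4:* Let $0<\epsilon\le10^{-5}$ and $T\ge0$, and consider a Lyapunov network with constant $G$.

1) If the output is $x=X(z,d)$, with $X$ $G$-Lipschitz in each argument, then some problem (11) in $\mathcal P(2)$ with $\nu=1$ produces an error of at least $\frac14(\epsilon/(4G^3))^{1/3}$ at some time $t\ge T$.
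2) If the output has the dual form $x=ME^TU(z,d)+s$, with $U$ $G$-Lipschitz in each argument, the same holds with $\frac14(\epsilon/(4G^3))^{1/4}$.

*Proof:* Keep $d=0$ until a time $t_0\ge T$ at which $\sqrt V\le B^2$. Then raise $d$ to $B^2$ at unit speed and hold it there. By Lemma 4, $\xi^*$ moves from 0 to $B$ during $[t_0,t_0+B^2]$.

On this interval, (14) gives $\epsilon\dot V\le2G^2B^2\sqrt V$, so $\sqrt V\le B^2+G^2B^4/\epsilon$. The states at the two endpoints differ by at most $2B^2+G^2B^4/\epsilon$. Hence $X$ or $U$ changes by at most

$$\delta=3GB^2+G^3B^4/\epsilon.$$

In case 1), choose $B=(\epsilon/(4G^3))^{1/3}$, which gives $\delta\le B/2$. In case 2), choose $B=(\epsilon/(4G^3))^{1/4}$, which gives $\delta\le1/3$. The first output coordinate is then $B(U_1-U_2)$, and it changes by at most $\sqrt2B\delta\le B/2$. In both cases the error is at least $B/4$ at one endpoint. □

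*Remark 1:* For constant data, every trajectory of (2) converges to an equilibrium $u^*$, and $(u-u^*)^T(I+H)(u-u^*)$ is nonincreasing along all trajectories [1, Theorem 1 and its proof]. Here $\|H\|=2$, so case 2) applies with $G=3$ and $U=u$. Thus Theorem 1 is sharp. Within this class, neither additional neurons nor a different state equation improves its exponent.

## V. Stability Under Fast Variation

In [1], convergence regardless of how the inputs change is listed as an advantage of (2). The Lyapunov function in Remark 1, however, depends on $H$. Suppose that the eigenvalues of $H(t)$ lie in $[\lambda^2,\mu^2]$. Euclidean contraction is known when $\lambda>0$ and $\mu^2<2$ [6, Theorem 7], and the condition $\mu^2<4$ appears in the static convergence theory of [19]. The next theorem gives the exact range.

*Theorem 5:* Let $0\le\lambda<\mu$ and $\epsilon>0$.

1) If $\mu-\lambda\le2$, then for all continuous data with the spectrum of $H(t)$ in $[\lambda^2,\mu^2]$, the distance between any two state trajectories of (2) is nonincreasing.
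2) If $\mu-\lambda>2$, there are a dimension $p$ and a periodic Lipschitz $W(t)\succ0$, with the spectrum of $H=W^{-1}$ in $[\lambda^2,\mu^2]$, having the following property. For the problem of minimizing $\frac12x^TW(t)x$ subject to $x\ge0$, whose solution is always 0, the output of (2) grows exponentially from arbitrarily small initial states.

*Proof:* 1) Let $\delta$ be the difference of two states and $w=H\delta$. Each coordinate of $g$ has slopes in $[0,1]$, so

$$\epsilon\delta_i\dot\delta_i=-(1-\theta_i)\delta_iw_i-\theta_i\delta_i^2\qquad\text{for some }\theta_i\in[0,1].$$

Put $\psi_i=(w_i-\lambda^2\delta_i)(\mu^2\delta_i-w_i)$. Then

$$\psi_i=(\lambda+\mu)^2\delta_iw_i-(w_i+\lambda\mu\delta_i)^2,\qquad\psi_i\le\tfrac14(\mu^2-\lambda^2)^2\delta_i^2\le(\lambda+\mu)^2\delta_i^2.$$

Thus $\psi_i\le(\lambda+\mu)^2\min(\delta_iw_i,\delta_i^2)$, and

$$(\lambda+\mu)^2\epsilon\,\delta^T\dot\delta\le-\sum_i\psi_i=-\delta^T(H-\lambda^2I)(\mu^2I-H)\delta\le0.$$

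2) Increasing $\lambda$ slightly, assume $\lambda>0$. For this problem, (2) reads $\epsilon\dot u=-\min(u,Hu)$ and $x=Hu$. We construct a growing trajectory first and then a matrix that produces it.

Choose $\theta\in(0,1)$ with $\theta<(1-\theta)\lambda\mu<\theta(\mu-\lambda)^2/4$. Let $r$ be a 1-periodic function equal to $(\lambda^2+\mu^2)/2>1$ on a fraction $\theta$ of the period and to $-\lambda\mu$ elsewhere. With $\psi(r)=(r-\lambda^2)(\mu^2-r)$,

$$\kappa:=-\int_0^1\min(1,r)>0,\qquad\int_0^1\psi(r)=(\lambda+\mu)^2\left[\tfrac14\theta(\mu-\lambda)^2-(1-\theta)\lambda\mu\right]>0.$$

Replace $r$ by a smooth periodic function for which both quantities remain positive. For $i=1,\ldots,p$, define

$$r_i(t)=r(\omega t+i/p),\qquad u_i(t)=\exp\Big(-\frac1\epsilon\int_0^t\min(1,r_i)\Big),\qquad x_i=r_iu_i.$$

Then $\epsilon\dot u=-\min(u,x)$. The functions $e^{-\kappa t/\epsilon}u_i(t)$ have period $1/\omega$ and tend uniformly to 1 as $\omega\to\infty$. The Riemann sums $p^{-1}\sum_i\psi(r_i(t))$ tend uniformly to $\int_0^1\psi(r)$ as $p\to\infty$. Choosing $p$ and then $\omega$ large, we obtain for all $t$, with $v=x-\lambda^2u$,

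$$0<\sum_i\psi(r_i)u_i^2=(\mu^2-\lambda^2)v^Tu-\|v\|^2.$$

Therefore $v^Tu>0$, and

$$H=\lambda^2I+\frac{vv^T}{v^Tu}$$

has its spectrum in $[\lambda^2,\mu^2]$ and satisfies $Hu=x$. This matrix is $C^1$ and periodic, and so is $W=H^{-1}$. The output obeys $\|x\|\ge\lambda^2\|u\|$ and grows exponentially. Every positive multiple of $u$ is also a trajectory. □

*Remark 2:* Multiplying the objective by a large constant enforces $H\preceq4I$ and removes this instability. By Theorem 4, a fixed rescaling does not change the tracking exponent.

## VI. Concluding Remarks

On the class $\mathcal P(K)$, the optimal tracking exponent among the networks of Definition 1 is $1/3$, and the exponent of the simplified dual network is $1/4$. A worst-case accuracy $\delta$ thus requires a time constant of order $\delta^4$ for the simplified network. Order $\delta^3$ suffices for the rescaled primal-dual network and is necessary throughout Definition 1.

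The lower bounds do not cover non-Lipschitz activations, such as those of finite-time networks [20]. It remains open whether exponent $1/3$ is attainable with only $p$ neurons and another output equation. The optimal exponent in fixed dimension without a Lyapunov assumption is also left open.
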